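\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learned analysis regularizers cannot match\\ the rates of synthesis regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
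Sparsity can be promoted in analysis form, by penalizing filter responses, or in synthesis form, by penalizing the coefficients of an expansion. We ask whether a suitably learned analysis operator can always match the denoising risk of the best dictionary, and prove that it cannot. The lower bounds hold for any number of filters, with no frame or conditioning hypothesis. For images with $C^\alpha$ edges and noise level at most $\sigma$, we find the exact threshold: translation-invariant analysis regularizers attain the minimax exponent $2\alpha/(\alpha+1)$ if $1<\alpha\le2$, and miss it for every $\alpha>2$, where their exponent is at most $6\alpha/(4\alpha+1)$. Translation-invariant synthesis regularizers attain it for all $\alpha>1$. In $\R^D$, without any invariance, we give explicit families on which the two risks differ by a factor $D^{1-\eta}$, for any $\eta>0$. The main tool reduces any analysis regularizer that removes pure noise to a dictionary of only $4D$ atoms.
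\end{abstract}

\section{Problem formulation and main contributions}\label{sec:intro}

Consider the denoising problem
\begin{equation}
y=f+\sigma g,
\end{equation}
where $f$ belongs to a finite-dimensional real Hilbert space $H$ and $g$ is a standard Gaussian vector in $H$. A regularizer $R$ defines the estimator
\begin{equation}\label{eq:var}
\hat x(y)\in\argmin_{x\in H}\Big\{\frac12\|x-y\|^2+R(x)\Big\}.
\end{equation}
The two standard ways of promoting sparsity are the \emph{analysis} and the \emph{synthesis} regularizers
\begin{equation}
R^{\rm a}_W(x)=\|Wx\|_1,\qquad R^{\rm s}_B(x)=\min\{\|u\|_1:\ Bu=x\}.
\end{equation}
The rows of $W$ are called filters, and the columns of the dictionary $B$ are called atoms. The two regularizers coincide if $B=W^{-1}$. Elad, Milanfar and Rubinstein \cite{EMR} showed that they are different in the redundant case, and left open which one performs better on a given family of signals.

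When $W$ and $B$ are learned from data, the comparison is between the best operators of the two kinds. One direction is known: an analysis norm is a synthesis norm, whose atoms are the vertices of its unit ball \cite{EMR}. We study the other direction.
\begin{quote}
\emph{Given a family of signals, is there an analysis operator, however redundant or ill-conditioned, whose risk is comparable to that of the best dictionary?}
\end{quote}
The answer is negative, even for the following larger class of \emph{ridge regularizers}.

\begin{assumption}\label{ass:ridge}
There are $L\ge0$ and finitely many filters $w_k\in H$ such that
\[
R(x)=\Psi(x)-\frac L2\|x\|^2,\qquad \Psi(x)=\sum_k\psi_k(\ip{w_k}{x}),\qquad \psi_k(u)=\int_0^{|u|}\varphi_k(v)\,dv,
\]
where each $\varphi_k\colon[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\varphi_k(v)/v$ is nonincreasing on $(0,\infty)$. The estimator $\hat x\colon H\to H$ is any Borel selection of stationary points of \eqref{eq:var}, that is,
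\begin{equation}\label{eq:stat}
y+(L-1)\hat x(y)\in\partial\Psi(\hat x(y)).
\end{equation}
\end{assumption}

For $L=0$, the estimator is the unique minimizer in \eqref{eq:var}. Admissible potentials include $|u|^p$ for $1\le p\le2$, the Huber function and $\sqrt{1+u^2}-1$. The case $L>0$ covers nonconvex potentials such as $\log(1+u^2)$. Indeed, suppose that the $k$th potential becomes admissible after adding $\mu_ku^2/2$, and that $M=\sum_k\mu_kw_k\otimes w_k\preceq L\Id$. Then the assumption holds, because $\frac12\ip{(L\Id-M)x}{x}$ is a sum of squares of linear forms.

\subsection*{Motivation}

Many learned image priors are sums of potentials applied to the output of a convolutional filter bank \cite{RB,CPB,GNU}. In experiments, learned analysis priors have been found competitive with learned synthesis priors \cite{CPB}. It is natural to expect that any remaining deficit can be removed with more filters, larger filters or more data. Our lower bounds hold for every member of the class, so they apply to the output of any training procedure. They show that the deficit can be polynomial in the noise level, already for piecewise constant images with smooth edges.

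\subsection*{Main contributions}

\begin{enumerate}
\item We show that a ridge regularizer which removes pure noise can be small only on signals that correlate with one of $4D$ fixed unit vectors, where $D$ is the dimension (Proposition~\ref{prop:key}). This gives a general lower bound on the risk (Theorem~\ref{thm:iso}).
\item For images with $C^\alpha$ edges, $\alpha>1$, we prove that translation-invariant analysis regularizers attain the minimax exponent if and only if $\alpha\le2$, whereas synthesis regularizers always attain it (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:main}).
\item We show that convex ridge regularizers gain almost nothing over the estimator $\hat x(y)=y$ on $1$-sparse signals in an explicit dictionary, and on rank-one matrices (Section~\ref{sec:examples}).
\end{enumerate}

\subsection*{Comparison with existing literature}

The closest work on the question is \cite{EMR}, followed by the cosparse model \cite{NDEG} and by recovery guarantees for a given analysis operator \cite{GKM}. These works do not bound the risk of the best analysis operator. Lower bounds over whole families of penalties are known in sparse regression, for coordinate-separable penalties \cite{ZWJ} and for the preconditioned Lasso \cite{KKMR}. There the difficulty comes from a specially constructed design, while here the forward operator is the identity.

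The minimax rate for smooth edges is classical \cite{KT}. It is attained up to logarithms by model selection over bandlet bases \cite{DLM} and, in the regression model, by deep networks \cite{IF}. Curvelet-type frames are nearly optimally sparse for $\alpha\le2$ \cite{CD,GKKS}. The negative results in \cite{Sch,IF} concern specific systems, such as $\alpha$-curvelets and wavelets, or linear estimators. In our setting the filters need not form a frame with controlled bounds, and the estimator is only defined implicitly.

The proofs use several known tools. Approximating an $\ell^1$ sum by few terms through Lewis weights \cite{Lew} is a classical idea \cite{BLM,Tal,CP}. We combine these weights with spectral sparsification \cite{BSS,BDM}. The estimates for random edges rest on the Strichartz inequality \cite{Str} and on the bilinear $L^2$ argument of restriction theory \cite{Fef}. Our dictionary is a variant of surflets \cite{CWBB}, its dual certificate uses disagreement regions as in \cite{Han}, and it is made invariant by averaging over translations, in the spirit of \cite{CoD}.

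\section{Theoretical results on ridge regularizers}\label{sec:ridge}

This section contains the part of the argument that does not depend on the signals. We first state its simplest consequence.

\begin{thm}\label{thm:iso}
Let $X$ be a random unit vector in $H=\R^D$, independent of $g$, and let $\beta>0$. Suppose that every unit vector $v$ satisfies
\[
\E\ip vX^2=\frac1D,\qquad \Prob\big[|\ip vX|>\beta\big]\le\frac1{16D}.
\]
Put $A=\sigma\sqrt D$. Then every estimator satisfying Assumption~\ref{ass:ridge} with $L=0$ obeys
\[
\max\big\{\E\|\hat x(\sigma g)\|^2,\ \E\|\hat x(AX+\sigma g)-AX\|^2\big\}\ge10^{-6}\,\frac{\sigma^2}{\beta^2}.
\]
\end{thm}

Both this theorem and the lower bound for images follow from the next result, in which the number of filters plays no role.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{ass:ridge} hold. Let $V\subset H$ be a subspace of dimension $D\ge1$, let $\eps\in(0,1]$, and suppose that
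\begin{equation}\label{eq:noise}
\E\|\hat x(\sigma g)\|^2\le\rho^2,\qquad(1+L)\rho\le\tfrac12\eps\sigma\sqrt D.
\end{equation}
Let $x$ be a square-integrable random vector in $V$ and let $\kappa>0$. Then there is a deterministic set $\mathcal D$ of at most $4D$ vectors in the unit ball of $V$ with the following property. If a random vector $z$, jointly distributed with $x$, satisfies
\[
\max_{b\in\mathcal D}|\ip bz|\le1\quad\text{almost surely},\qquad \E\ip vz^2\le\kappa\|v\|^2\quad\text{for all }v\in V,
\]
then
\begin{equation}\label{eq:key}
\E\ip xz\le\eps\big(\kappa D\,\E\|x\|^2\big)^{1/2}+\frac{12}{\eps\sigma}\Big(\E\Psi(x)+3\kappa\sigma\rho\sqrt D\Big).
\end{equation}
\end{proposition}

Only the projection of $z$ onto $V$ enters the statement, so $z$ may lie in any Hilbert space containing $V$. We write $P_F$ for the orthogonal projection onto $F$, and $\psi^*$ for the convex conjugate of $\psi$.

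\subsection{The response to pure noise}

\begin{lemma}\label{lem:pot}
Let $\psi,\varphi$ be as in Assumption~\ref{ass:ridge}.
\begin{enumerate}
\item[(i)] $\psi^*(ta)\le t^2\psi^*(a)$ for $0<|t|\le1$.
\item[(ii)] If $\delta$ is a real random variable with $\E\delta^2=2a^2$, then $\psi^*(a)\le\E\psi^*(\delta)$.
\item[(iii)] If $\xi\in\partial\psi(u)$, $\xi'\in\partial\psi(u')$ and $\delta=(\xi-\xi')/2$, then $\psi^*(\delta)\le\delta\,(u-u')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The monotonicity of $\varphi(v)/v$ gives $\psi(tu)\ge t^2\psi(u)$. Hence $\psi^*(ta)=\sup_u\{t^2au-\psi(tu)\}\le t^2\psi^*(a)$.

(ii) We may assume $a>0$. By (i), $\psi^*(\delta)\ge\delta^2a^{-2}\psi^*(a)$ when $|\delta|\ge a$. Moreover $\psi^*\ge0$ and $\E[\delta^2\one_{|\delta|\ge a}]\ge a^2$.

(iii) Put $t=|u-u'|$. We claim that $|\delta|\le\varphi(t)$. If $uu'>0$, this holds because $\varphi$ is subadditive, as $\varphi(v)/v$ is nonincreasing. If $uu'\le0$, it holds because $|\xi|,|\xi'|\le\varphi(t)$. So $v\mapsto|\delta|v-\psi(v)$ is nonincreasing for $v\ge t$, and $\psi^*(\delta)\le|\delta|t$. Finally, $|\delta|t=\delta(u-u')$ since $\partial\psi$ is monotone.
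\end{proof}

The next lemma assigns an effective weight to each filter. It says that, with these weights, the filters are strong on every large subspace of $V$.

\begin{lemma}\label{lem:noise}
Under \eqref{eq:noise}, there are numbers $a_k\ge0$ such that
\begin{equation}\label{eq:conj}
\sum_k\psi_k^*(a_k)\le3\sigma\rho\sqrt D
\end{equation}
and, for every subspace $F\subset V$ of dimension $r$,
\begin{equation}\label{eq:strong}
\sqrt2\sum_ka_k\|P_Fw_k\|\ge\sigma r-(1+L)\rho\sqrt r.
\end{equation}
\end{lemma}

\begin{proof}
The vector $g'=g-2P_Vg$ is standard Gaussian. By \eqref{eq:stat},
\[
\sigma g+(L-1)\hat x(\sigma g)=\sum_k\xi_kw_k,\qquad\xi_k\in\partial\psi_k(\ip{w_k}{\hat x(\sigma g)}),
\]
where we take the $(\xi_k)$ of least Euclidean norm to ensure measurability. Define $\xi_k'$ in the same way from $g'$. Put $\delta_k=(\xi_k-\xi_k')/2$ and $d=(\hat x(\sigma g)-\hat x(\sigma g'))/2$. Then $\E\|d\|^2\le\rho^2$ and
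\begin{equation}\label{eq:diff}
\sum_k\delta_kw_k=\sigma P_Vg+(L-1)d.
\end{equation}
Each $\varphi_k$ grows at most linearly, so $a_k=(\E\delta_k^2/2)^{1/2}$ is finite. By Lemma~\ref{lem:pot}(ii)--(iii) and \eqref{eq:diff},
\[
\sum_k\psi_k^*(a_k)\le2\,\E\sum_k\delta_k\ip{w_k}d\le2\sigma\rho\sqrt D+2L\rho^2\le3\sigma\rho\sqrt D.
\]
To obtain \eqref{eq:strong}, take the inner product of \eqref{eq:diff} with $P_Fg$ and then the expectation. By the Cauchy--Schwarz inequality, $\E[\delta_k\ip{P_Fw_k}g]\le\sqrt2a_k\|P_Fw_k\|$ and $|\E\ip d{P_Fg}|\le\rho\sqrt r$.
\end{proof}

\subsection{Reduction to a small dictionary}

We use two published results.

\smallskip\noindent\emph{Lewis weights} \cite{Lew,CP}. If finitely many nonzero vectors $v_k$ span a Euclidean space $V_1$, there are a positive definite operator $T$ on $V_1$, unit vectors $e_k$ and numbers $\pi_k>0$ such that $v_k=\pi_kTe_k$ and $\sum_k\pi_k\,e_k\otimes e_k=\Id$.

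\smallskip\noindent\emph{Sparsification with a linear cost} (the dual-set spectral--Frobenius lemma of \cite{BDM}, based on \cite{BSS}). If $\sum_k\pi_k\,e_k\otimes e_k=\Id$ on $V_1$ and $c_k\ge0$, there are $q_k\ge0$, at most $4\dim V_1$ of them nonzero, such that $\sum_kq_k\pi_k\,e_k\otimes e_k\succeq\frac14\Id$ and $\sum_kq_kc_k\le\sum_kc_k$.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1.} Apply the first result to the nonzero vectors among $a_kP_Vw_k$, with $V_1$ their span. Extend $T$ by zero to $V$. Taking traces gives $\sum_k\pi_k\le D$.

Let $\vartheta=\eps\sigma/3$, let $F\subset V$ be spanned by the eigenvectors of $T$ with eigenvalue smaller than $\vartheta$, and let $r=\dim F$. Since $T$ commutes with $P_F$,
\[
\sum_ka_k\|P_Fw_k\|\le\vartheta\sum_k\pi_k\|P_Fe_k\|\le\vartheta\Big(\sum_k\pi_k\Big)^{1/2}\Big(\sum_k\pi_k\|P_Fe_k\|^2\Big)^{1/2}\le\vartheta\sqrt{Dr}.
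\]
By \eqref{eq:strong} and \eqref{eq:noise}, $\sqrt r\le(\sqrt2/3+1/2)\eps\sqrt D\le\eps\sqrt D$. Hence every admissible $z$ satisfies
\begin{equation}\label{eq:Fpart}
\E\ip{P_Fx}z\le\big(\E\|x\|^2\,\E\|P_Fz\|^2\big)^{1/2}\le\eps\big(\kappa D\,\E\|x\|^2\big)^{1/2}.
\end{equation}

\emph{Step 2.} Apply the second result with the costs
\[
c_k=\E\psi_k(\ip{w_k}x)+\kappa\psi_k^*(a_k),
\]
and let $G=\sum_kq_k\pi_k\,e_k\otimes e_k\succeq\frac14\Id$ on $V_1$. Put $P=P_V-P_F$. Its range lies in $V_1$, and $\|PT^{-1}\|\le1/\vartheta$ on $V_1$. Define
\[
b_k=\frac\vartheta4PT^{-1}G^{-1}e_k,\qquad\mathcal D=\{b_k:\ q_k>0\}.
\]
Then $\|b_k\|\le1$ and $|\mathcal D|\le4D$. Since $\pi_k\ip{e_k}{Tx}=a_k\ip{w_k}x$, we have $GTx=\sum_kq_ka_k\ip{w_k}xe_k$. Therefore
\begin{equation}\label{eq:synth}
Px=\frac4\vartheta\sum_kq_ka_k\ip{w_k}x\,b_k.
\end{equation}

\emph{Step 3.} If $q_k>0$, then $|\ip{b_k}z|\le1$. The Fenchel--Young inequality and Lemma~\ref{lem:pot}(i) give
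\[
\ip{w_k}x\,a_k\ip{b_k}z\le\psi_k(\ip{w_k}x)+\ip{b_k}z^2\psi_k^*(a_k).
\]
The right-hand side has expectation at most $c_k$. By \eqref{eq:synth} and \eqref{eq:conj},
\[
\E\ip{Px}z\le\frac4\vartheta\sum_kq_kc_k\le\frac{12}{\eps\sigma}\Big(\E\Psi(x)+3\kappa\sigma\rho\sqrt D\Big).
\]
Adding \eqref{eq:Fpart} proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\rho^2$ be the maximum in the statement. From $1/D\le\beta^2+1/(16D)$ we get $\kappa:=1/(\beta^2D)\le16/15$. In particular, the claim holds if $\rho>A/8$. Otherwise \eqref{eq:noise} holds with $V=H$ and $\eps=1/4$.

Apply Proposition~\ref{prop:key} to $x=\hat x(AX+\sigma g)$. The event $\mathcal E=\{\max_{b\in\mathcal D}|\ip bX|\le\beta\}$ has probability at least $3/4$, and $z=\one_{\mathcal E}X/\beta$ is admissible. We have $\E\ip xz\ge(3A/4-\rho)/\beta$ and $(\E\|x\|^2)^{1/2}\le A+\rho$. By \eqref{eq:stat} and $\Psi(0)=0$,
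\[
\E\Psi(x)\le\E\ip{AX-x}x+\sigma\E\ip g{x-AX}\le A\rho+\sigma\rho\sqrt D=2A\rho,
\]
where we used $\ip{AX-x}x\le\ip{AX-x}{AX}$. Thus \eqref{eq:key} yields
\[
\Big(\frac34-\frac18-\frac9{32}\Big)\frac A\beta\le\frac{48}\sigma\Big(2+\frac{16}5\Big)A\rho,
\]
and so $\rho\ge\sigma/(727\beta)$.
\end{proof}

\section{Minimax rates for images with smooth edges}\label{sec:edges}

Let $\T=\R/\Z$ and $\alpha>1$. We denote by $\mathcal F^\alpha\subset L^2(\T^2)$ the class of images
\[
f(t_1,t_2)=\one\big\{t_2-\gamma(t_1)\in(0,\omega(t_1)]\bmod1\big\},
\]
where $\gamma,\omega\colon\T\to\R$ satisfy $\|\gamma'\|_{C^{\alpha-1}}\le1$, $\omega\ge0$ and $\|\omega\|_{C^\alpha}\le1/8$. These are indicators of regions between two $C^\alpha$ curves. The curves may touch, and $0\in\mathcal F^\alpha$.

Let $H_n$ be the space of real trigonometric polynomials of degree at most $n$ in each variable, and let $P_n$ be the projection onto it. Its elements are the band-limited images on a grid of $(2n+1)^2$ pixels. A regularizer on $H_n$ is \emph{translation-invariant} if it is unchanged by the translations of this grid. This holds for every convolutional filter bank, whatever the number and size of its filters. For $\hat x\colon H_n\to H_n$, we consider the worst-case risk at noise level at most $\sigma$,
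\begin{equation}\label{eq:risk}
\Risk(\hat x)=\sup_{f\in\mathcal F^\alpha}\ \sup_{0\le s\le\sigma}\E\|\hat x(P_nf+sg)-f\|^2.
\end{equation}
The classical hypercube argument \cite{KT} shows that every estimator has $\Risk(\hat x)\ge c\,\sigma^{2\alpha/(\alpha+1)}$. In what follows, $\sigma$ is sufficiently small, and the constants $c,C>0$ depend only on $\alpha$ and, where present, on $L$ and $\eta$. They never depend on $n$ or on the filters.

\begin{thm}\label{thm:lower}
Let $\alpha\ge2$. For every $n$, every translation-invariant regularizer on $H_n$ and every associated estimator satisfying Assumption~\ref{ass:ridge},
\[
\Risk(\hat x)\ge c\left(\frac\sigma{\sqrt{\log(1/\sigma)}}\right)^{\frac{6\alpha}{4\alpha+1}}.
\]
\end{thm}

For the upper bounds, let $\overline R$ be the average of $R$ over the translations of the grid. The average of an analysis regularizer is an analysis regularizer. The average of a synthesis norm is an invariant polyhedral norm, hence a synthesis norm with a translation-invariant dictionary.

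\begin{thm}\label{thm:upper}
Let $\alpha>1$, $\eta>0$ and $n=\lceil\sigma^{-16}\rceil$. The estimator \eqref{eq:var} satisfies $\Risk(\hat x)\le C\sigma^{\frac{2\alpha}{\alpha+1}-\eta}$, both with $R$ and with $\overline R$, in the following cases:
\begin{enumerate}
\item[(a)] $R=R^{\rm s}_B$, for a suitable dictionary with at most $\sigma^{-C}$ atoms;
\item[(b)] $\alpha\le2$ and $R=R^{\rm a}_W$, for a suitable operator with at most $\sigma^{-C}$ filters.
\end{enumerate}
\end{thm}

Since $6\alpha/(4\alpha+1)<2\alpha/(\alpha+1)$ exactly when $\alpha>2$, we obtain the following answer to the question of Section~\ref{sec:intro}.

\begin{cor}\label{cor:main}
Translation-invariant synthesis regularizers attain the minimax exponent on $\mathcal F^\alpha$ for every $\alpha>1$. Translation-invariant analysis regularizers attain it if and only if $\alpha\le2$.
\end{cor}

As $\alpha\to\infty$, the synthesis exponent tends to $2$, while the analysis exponent stays below $3/2$. We do not determine the best analysis exponent for $\alpha>2$: our results place it between $4/3$ and $6\alpha/(4\alpha+1)$. Part (b) of Theorem~\ref{thm:upper} is a curvelet-type construction, and is proved in Appendix~\ref{app:analysis}. The roles of translation invariance and of the supremum over $s$ are discussed in Appendix~\ref{app:var}.

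\subsection{Moment estimates for random edges}\label{sec:moments}

Let $\alpha\ge2$, let $\lambda$ be a large integer, and put
\[
h=\frac1{8\lambda},\qquad J=\lfloor c_\alpha\lambda^{1/\alpha}\rfloor,
\]
where $c_\alpha\in(0,1]$ is a small constant. Note that $hJ^2\le1$. Divide $[1/4,3/4]$ into $J$ equal intervals, and let $I_j$ be the middle half of the $j$th one. We take two families of rescaled translates of fixed smooth bumps with values in $[0,1]$. The function $\omega_j$ is supported in the $j$th interval and equals $1$ on $I_j$. The function $\zeta_j\ne0$ is supported in $I_j$.

The random image $f$ is defined by
\[
\gamma(t)=\theta_0+\zeta(t)(\theta_1t+\theta_2t^2),\qquad\omega=h\sum_{j=1}^J\epsilon_j\omega_j.
\]
Here $\zeta$ is a fixed cutoff supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. The vector $\theta$ is uniform on $[0,1]\times[0,c_\alpha]^2$, and the $\epsilon_j$ are uniform on $\{0,1\}$, all independently. For $c_\alpha$ small, $f\in\mathcal F^\alpha$. Also $\|f\|^2\le h$.

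We test $f$ against band-passed pieces of the strip. Let $\chi=\one_{(0,h]}$ and
\[
\chi_\lambda(t)=\sum_{\lambda<|k|\le2\lambda}\hat\chi(k)e^{2\pi ikt},\qquad Z_j(t_1,t_2)=\zeta_j(t_1)\,\chi_\lambda(t_2-\gamma(t_1)).
\]
In this range of $k$ we have $h/2\le|\hat\chi(k)|\le h$. Consequently,
\begin{equation}\label{eq:mu}
\ip f{Z_j}=\epsilon_j\,\mu/J,\qquad\text{where }\mu\ge c_0h\text{ is deterministic},
\end{equation}
with an absolute constant $c_0>0$. Every combination $Z=\sum_jr_jZ_j$ with $|r_j|\le1$ satisfies
\begin{equation}\label{eq:Znorm}
\|Z\|\le\sqrt h,\qquad\|\nabla Z\|\le C\lambda\sqrt h.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $v\in L^2(\T^2)$, $u_j=\ip v{Z_j}$ and $\nu_j=\|v\|_{L^2(I_j\times\T)}$. Then, for $i\ne j$,
\[
\E u_j^2\le Ch^3\nu_j^2,\qquad\E u_j^6\le Ch^6\nu_j^6,\qquad\E u_i^2u_j^2\le C\frac{h^5J}{|i-j|}\,\nu_i^2\nu_j^2.
\]
\end{lemma}

\begin{proof}
Put $v_{jk}(t)=\zeta_j(t)\int_\T v(t,t_2)e^{2\pi ikt_2}dt_2$, so that $\sum_k\|v_{jk}\|^2\le\nu_j^2$. Then
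\[
u_j=\sum_{\lambda<|k|\le2\lambda}\hat\chi(k)e^{-2\pi ik\theta_0}U_{jk},\qquad U_{jk}(\theta_1,\theta_2)=\int v_{jk}(t)e^{-2\pi ik(\theta_1t+\theta_2t^2)}dt.
\]
Let $Q_j=\sum_{\lambda<|k|\le2\lambda}|U_{jk}|^2$. For fixed $(\theta_1,\theta_2)$, the Parseval identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:theta0}
\E_{\theta_0}u_j^2\le h^2Q_j,\qquad\sup_{\theta_0}u_j^2\le2\lambda h^2Q_j.
\end{equation}
The Plancherel identity in $\theta_1$ gives $\E Q_j\le C\lambda^{-1}\nu_j^2$, which proves the first bound.

The Strichartz inequality \cite{Str} states that $\xi\mapsto\int G(t)e^{-2\pi i(\xi_1t+\xi_2t^2)}dt$ has $L^6(\R^2)$ norm at most $C\|G\|_{L^2(\R)}$. By scaling, $\E|U_{jk}|^6\le C\lambda^{-2}\|v_{jk}\|^6$. The triangle inequality in $L^3$ gives $\E Q_j^3\le C\lambda^{-2}\nu_j^6$. By \eqref{eq:theta0}, $\E u_j^6\le4\lambda^2h^6\,\E Q_j^3$, which proves the second bound.

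Finally, $U_{ik}U_{jk'}$ is the Fourier transform of the push-forward of $v_{ik}(t)v_{jk'}(t')\,dt\,dt'$ under
\[
(t,t')\longmapsto(kt+k't',\ kt^2+k't'^2).
\]
On $I_i\times I_j$ this map is at most two-to-one, and its Jacobian has modulus $2|kk'||t-t'|\ge\lambda^2|i-j|/(2J)$. The Plancherel identity and a change of variables give
\[
\E|U_{ik}U_{jk'}|^2\le\frac{CJ}{\lambda^2|i-j|}\|v_{ik}\|^2\|v_{jk'}\|^2.
\]
Sum over $k,k'$ and use $\E u_i^2u_j^2\le2\lambda h^4\,\E Q_iQ_j$.
\end{proof}

These estimates imply that a fixed vector correlates weakly with the strip once a few pieces have been removed.

\begin{lemma}\label{lem:remove}
Let $\|v\|\le1$ and $\beta>0$. There is a set $\mathcal N_v\subset\{1,\dots,J\}$, depending only on $\theta$, such that
\[
\sum_{j\notin\mathcal N_v}\ip v{Z_j}^2\le\beta^2,\qquad\E|\mathcal N_v|\le C\Big(\frac{h^6}{\beta^6}+\frac{h^5J}{\beta^4}\Big).
\]
\end{lemma}

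\begin{proof}
Let $\Sigma=\sum_ju_j^2$ and $\Gamma=\sum_{i,j}|i-j|u_i^2u_j^2$. If $\Sigma\le\beta^2$, take $\mathcal N_v=\emptyset$. Otherwise, by averaging with the weights $u_i^2$, some index $i$ satisfies $\sum_j|i-j|u_j^2\le\Gamma/\Sigma\le\Gamma/\beta^2$. For the first such $i$, take
\[
\mathcal N_v=\{j:\ |i-j|\le\Gamma/\beta^4\}.
\]
The first claim follows from the Markov inequality, and is trivial if $\Gamma=0$. Moreover $|\mathcal N_v|\le\one_{\Sigma>\beta^2}+2\Gamma/\beta^4$. Since $\sum_j\nu_j^2\le1$, Lemma~\ref{lem:mom} gives $\E\Sigma^3\le Ch^6$ and $\E\Gamma\le Ch^5J$.
\end{proof}

\subsection{The lower bound for analysis regularizers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use constants $C_1,c_2,C_2,\eps,c_*$, which will be fixed in this order, with $C_2\ge1$ and $c_2,c_*\le1$. Put
\[
\beta=C_2(h^4/J)^{1/6}\ge h^{3/4},\qquad\beta'=\beta\sqrt{6\log\lambda},
\]
and let $\lambda\ge2$ be the smallest integer with $J\ge1$ and $\beta'\le c_*\sigma$. As $\sigma\to0$, we have $\lambda\to\infty$ and
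\[
h\asymp\big(\sigma/\sqrt{\log(1/\sigma)}\big)^{6\alpha/(4\alpha+1)}.
\]
Let $\rho^2=\Risk(\hat x)$. We assume $\rho\le c_2\sqrt h$ and derive a contradiction. Let $f$ be the random image of Section~\ref{sec:moments}, and put $\hat f=\hat x(P_nf)$. Then $\|\hat f-f\|\le\rho$ and $\|\hat f\|\le2\sqrt h$.

\emph{Step 1: reduction of the dimension.} If $n\le\lambda$, then $Z=\sum_jZ_j$ is orthogonal to $H_n$. When all $\epsilon_j=1$, this gives $c_0h\le\ip{f-\hat f}Z\le c_2h$, which is false for $c_2<c_0$. So $n>\lambda$.

Let $M=C_1\lambda$, with $C_1$ a positive integer. If $n<M$, put $S=\Id$ and $V=H_n$. Otherwise put $V=H_M$, and let $S$ be the Fej\'er operator, with multiplier $(1-|k_1|/M)_+(1-|k_2|/M)_+$. On $H_n$ it is a convex combination of grid translations, with weights proportional to the samples of the Fej\'er kernel. In both cases $x=S\hat f$ lies in $V$, and $D=\dim V$ satisfies $\lambda^2\le D\le9C_1^2\lambda^2$. By convexity, invariance and \eqref{eq:stat},
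\begin{equation}\label{eq:Psix}
\Psi(x)\le\Psi(\hat f)\le\ip{P_nf+(L-1)\hat f}{\hat f}\le(2+4L)h.
\end{equation}
For $Z$ as in \eqref{eq:Znorm} we have $\|Z-SZ\|\le\|\nabla Z\|/M\le C\sqrt h/C_1$. Choosing $C_1$ large and $c_2$ small, we get
\begin{equation}\label{eq:xZ}
\ip xZ=\ip{\hat f}{SZ}\ge\ip fZ-\|f\|\,\|Z-SZ\|-\rho\|Z\|\ge\ip fZ-\mu/8.
\end{equation}

\emph{Step 2: the test vector.} Since $0\in\mathcal F^\alpha$ and $\sigma\sqrt D\ge\beta\lambda\to\infty$, condition \eqref{eq:noise} holds for any fixed $\eps$ once $\sigma$ is small. Apply Proposition~\ref{prop:key} to $x$ with $\kappa=Ch^3/\beta'^2$, where $C$ is the constant of Lemma~\ref{lem:mom}. Let $\mathcal J$ be the complement of $\bigcup_{b\in\mathcal D}\mathcal N_b$. By Lemma~\ref{lem:remove} and $hJ^2\le1$,
\[
\E\big[J-|\mathcal J|\big]\le CDh^2J\big(C_2^{-6}+C_2^{-4}(hJ^2)^{1/3}\big)\le J/4
\]
for $C_2$ large. Define
\[
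Z=\sum_{j\in\mathcal J}(2\epsilon_j-1)Z_j,\qquad\mathcal E=\Big\{\max_{b\in\mathcal D}|\ip bZ|\le\beta'\Big\},\qquad z=\one_{\mathcal E}Z/\beta'.
\]
The set $\mathcal J$ and the functions $Z_j$ depend only on $\theta$, so they are independent of the signs $2\epsilon_j-1$. The Hoeffding inequality gives $\Prob[\mathcal E^c]\le8D\lambda^{-3}\le1/8$. By the same independence and Lemma~\ref{lem:mom},
\[
\E\ip vz^2\le\beta'^{-2}\sum_j\E\ip v{Z_j}^2\le\kappa\|v\|^2.
\]
Thus $z$ is admissible.

\emph{Step 3: conclusion.} By \eqref{eq:mu}, $\ip fZ=(\mu/J)\sum_{j\in\mathcal J}\epsilon_j$. This variable lies in $[0,\mu]$ and has mean at least $3\mu/8$. With \eqref{eq:xZ} we obtain
\[
\beta'\,\E\ip xz\ge\tfrac38\mu-\tfrac18\mu-\tfrac18\mu\ge c_0h/8.
\]
Multiplying \eqref{eq:key} by $\beta'/h$ and using \eqref{eq:Psix} gives
\[
\frac{c_0}8\le C\eps+\frac C\eps\Big(\frac{\beta'}\sigma+\frac{h\rho}{\beta'}\Big)\le C\eps+\frac C\eps\big(c_*+h^{3/4}\big),
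\]
with $C$ independent of $\eps$ and $c_*$. This is false if we choose first $\eps$, then $c_*$, and then $\sigma$ small enough.
\end{proof}

\subsection{The upper bound for synthesis regularizers}\label{sec:upper}

For a seminorm $R$, let $K_R=\{p\in H:\ \ip px\le R(x)\text{ for all }x\}$. We use the standard bound by the duality gap.

\begin{lemma}\label{lem:gap}
If $R$ is a seminorm, then for all $x^\circ\in H$ and $p\in K_R$,
\[
\|\hat x(y)-x^\circ\|^2\le\|y-x^\circ-p\|^2+2\big(R(x^\circ)-\ip p{x^\circ}\big).
\]
\end{lemma}

\begin{proof}
The objective in \eqref{eq:var} is $1$-strongly convex, so its value at $x^\circ$ exceeds its minimum by at least $\frac12\|\hat x(y)-x^\circ\|^2$. The minimum is at least $\min_x\{\frac12\|x-y\|^2+\ip px\}=\ip py-\frac12\|p\|^2$.
\end{proof}

From now on $h=\sigma^{2\alpha/(\alpha+1)}$ and $\ell=h^{1/\alpha}$. Given $f\in\mathcal F^\alpha$, convolve $\gamma$ and $\omega$ at scale $\ell$ with a smooth compactly supported kernel of integral one, whose moments of order $1,\dots,\lceil\alpha\rceil$ vanish. Then add $Ch$ to the thickness. The resulting image $\tilde f$ has thickness in $[2\sigma^2,1/6]$, and each of its two edges $\tilde\gamma$ satisfies
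\begin{equation}\label{eq:smooth}
\|\tilde\gamma^{(k)}\|_\infty\le C_k\ell^{1-k}\quad(k\ge1),\qquad\|\tilde\gamma^{(k)}\|_\infty\le C_kh\ell^{-k}\quad(k\ge\alpha).
\end{equation}
Moreover $\|f-\tilde f\|^2\le Ch$, and the map $f\mapsto\tilde f$ commutes with translations.

\paragraph{The dictionary.}
We may assume $\eta$ so small that $m=\lceil\sigma^{-\eta/2}/\ell\rceil\le1/\sigma$. Divide $\T^2$ into $m$ vertical columns of width $1/m$, and put $r=\lceil101/\eta\rceil$. In each column, let $\mathcal G$ be the family of sets
\[
G=\{t_2\in(P(t_1),Q(t_1)]\bmod1\},\qquad\sigma^2\le Q-P\le1/5,\qquad|P'|,|Q'|\le C_0.
\]
Here $P,Q$ are polynomials of degree at most $r$ whose coefficients, after the column is rescaled to $[0,1]$, lie in $\sigma^{50}\Z\cap[-2,2]$. There are at most $\sigma^{-C}$ such sets, and each has area $|G|\ge\sigma^3$. By \eqref{eq:smooth} and the Taylor formula, for $C_0$ large we can select one set in each column so that the sum $F$ of their indicators satisfies
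\begin{equation}\label{eq:F}
\|\tilde f-F\|\le C\sigma^{25}.
\end{equation}
Put $e_G=\one_G/\sqrt{|G|}$. The atoms of $B$ are the functions $P_ne_G/\tau$, with $\tau$ fixed below, together with an orthonormal basis $(\phi_i)$ of $H_n$. For $R=R^{\rm s}_B$ we then have
\[
K_R=\{p\in H_n:\ |\ip p{e_G}|\le\tau\text{ for all }G,\ |\ip p{\phi_i}|\le1\text{ for all }i\}.
\]

\begin{lemma}\label{lem:dis}
There are $c_1\in(0,1/2]$ and $C_3>0$ with the following property. For $G\in\mathcal G$, let $U_\delta$ be the set of points of its column within vertical distance $C_3m\delta$ of an edge of $G$. If $G'$ lies in the same column and $|G\triangle G'|\le\min\{\delta,c_1|G|\}$, then $G\triangle G'\subset U_\delta$.
\end{lemma}

\begin{proof}
The two sets intersect, their thickness is at most $1/5$, and their edges vary by at most $C_0/m$. So they can be lifted to a band of height less than $1$, where we denote their edges by $P,Q$ and $P_1,Q_1$. Let $d=\max\{\|P-P_1\|_\infty,\|Q-Q_1\|_\infty\}$.

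Each vertical section of $G\triangle G'$ has length at least $\min\{|P-P_1|+|Q-Q_1|,\,Q-P\}$. By the Remez inequality, a polynomial of degree at most $r$ has modulus at least $c_r$ times its supremum on three quarters of an interval, where $c_r\in(0,1]$. Therefore
\[
|G\triangle G'|\ge\frac{c_r}{2m}\min\{d,\|Q-P\|_\infty\}\ge\frac{c_r}2\min\{d/m,|G|\}.
\]
With $c_1=c_r/4$, this forces $d\le2m\delta/c_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\xi=sg$ with $s\le\sigma$, and let $\nu=C\sigma\sqrt{\log(1/\sigma)}$. For $C$ large, with probability at least $1-\sigma^{100}$ we have $|\ip\xi v|\le\nu\|v\|$ for all $v$ of the form $\phi_i$, $\one_G$ or $\one_{G'}-\one_G$, and for all their grid translates. Since $\|\hat x(y)\|\le\|y\|$, the complementary event contributes at most $Cn^2\sigma^{50}\le\sigma^2$ to the risk. We work on the good event.

\emph{Step 1: the certificate in one column.} Let $G$ be the set selected for \eqref{eq:F}. Summing over dyadic $\delta\in[\sigma^8,1]$, put
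\[
w=2\nu\sum_\delta\delta^{-1/2}(1-2\,\one_G)\one_{U_\delta}.
\]
Since $|U_\delta|\le4C_3\delta$, we have $\nu+\|w\|\le\Lambda:=C\nu\log(1/\sigma)$.

Let $G'$ be any set of $\mathcal G$ in the same column, and let $\Delta=|G\triangle G'|$. Every term of $w$ has a nonnegative inner product with $\one_{G'}-\one_G=(1-2\,\one_G)\one_{G\triangle G'}$. If $\sigma^8\le\Delta\le c_1|G|$, Lemma~\ref{lem:dis} shows that the term with $\delta\in[\Delta,2\Delta)$ contributes at least $\nu\sqrt\Delta$. Hence
\begin{equation}\label{eq:near}
\ip{\xi-w}{\one_{G'}-\one_G}\le\nu\sigma^4\qquad\text{whenever }\Delta\le c_1|G|.
\end{equation}
Let $\tau_0=C_4\Lambda$ and $q_G=-w+(\tau_0-\ip{\xi-w}{e_G})e_G$. We claim that, for $C_4$ large,
\begin{equation}\label{eq:cert}
\ip{\xi+q_G}{e_G}=\tau_0,\qquad|\ip{\xi+q_G}{e_{G'}}|\le(1+\sigma^2)\tau_0.
\end{equation}
The equality is clear. For the inequality, put $\varrho=\ip{e_G}{e_{G'}}\in[0,1]$, and write
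\[
\ip{\xi+q_G}{e_{G'}}=\tau_0\varrho+N,\qquad N=\ip{\xi-w}{e_{G'}-\varrho e_G},\qquad|N|\le2\Lambda.
\]
This is at least $-\tau_0$. From $|G||G'|\ge|G\cap G'|\,|G\cup G'|$ we get
\[
1-\varrho\ge\frac{1-\varrho^2}2\ge\frac\Delta{2(|G|+\Delta)}.
\]
If $\Delta>c_1|G|$, then $1-\varrho\ge c_1/3$ and the upper bound follows. Otherwise $1-\varrho\ge\Delta/(3|G|)$, while \eqref{eq:near} gives
\[
N\le\ip{\xi-w}{e_G}\frac{|G\setminus G'|}{\sqrt{|G||G'|}}+\frac{\nu\sigma^4}{\sqrt{|G'|}}\le\frac{2\Lambda\Delta}{|G|}+\nu\sigma^2.
\]
This proves \eqref{eq:cert}.

\emph{Step 2: projection onto $H_n$.} Let $q$ be the sum of the $q_G$ over all columns, so that $\|q\|^2\le Cm\tau_0^2$. It is a combination of $O(m\log(1/\sigma))$ indicators, with coefficients at most $C\tau_0\sigma^{-4}$. Each of the corresponding sets $U$ is bounded by a fixed number of Lipschitz graphs and vertical segments. Thus $\|\one_U(\cdot+t)-\one_U\|^2\le C|t|$, which implies $\|\one_U-P_n\one_U\|^2\le C/n$. It follows that $\|q-P_nq\|\le\sigma^2\tau_0$.

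Set $\tau=(1+2\sigma^2)\tau_0$ and $p=\xi+P_nq$. By \eqref{eq:cert}, and because $\nu+\|q\|\le1$, we have $p\in K_R$.

\emph{Step 3: the risk.} Take $x^\circ=P_n\tilde f$. By \eqref{eq:cert},
\[
R(P_nF)-\ip p{P_nF}\le3\sigma^2\tau_0\sqrt m.
\]
Expanding in $(\phi_i)$ and using \eqref{eq:F} gives $R(x^\circ-P_nF)\le Cn\sigma^{25}$. Therefore
\begin{equation}\label{eq:final}
R(x^\circ)-\ip p{x^\circ}\le\sigma^2,\qquad\|p-\xi\|^2\le Cm\tau_0^2.
\end{equation}
Also $\|f-x^\circ\|^2\le Ch$. Lemma~\ref{lem:gap} now yields
\[
\|\hat x(P_nf+\xi)-f\|^2\le C\big(h+m\sigma^2\log^3(1/\sigma)\big)\le Ch\sigma^{-\eta}.
\]

For $\overline R$, apply the construction to every grid translate of $(f,\xi)$, translate the certificates back, and average them. The average belongs to $K_{\overline R}$. The point $x^\circ$ is the same for all translates, so \eqref{eq:final} holds for $\overline R$ as well, and we conclude in the same way.
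\end{proof}

\section{Two families without any invariance assumption}\label{sec:examples}

Here the noise level is exactly $\sigma$, and we consider all regularizers satisfying Assumption~\ref{ass:ridge} with $L=0$. For comparison, the estimator $\hat x(y)=y$ has risk $\sigma^2D$ on $\R^D$.

\subsection{One-sparse signals in an explicit dictionary}

Fix an integer $r\ge2$ and let $D=2^k-1$. Consider the $(D+1)^r$ unit vectors
\[
X_c=D^{-1/2}\Big((-1)^{\operatorname{Tr}(c_1t+c_2t^3+\dots+c_rt^{2r-1})}\Big)_{t\in\mathbb F_{2^k}\setminus\{0\}},\qquad c\in\mathbb F_{2^k}^r.
\]
They come from the dual BCH code. For uniform $c$, the signs are uniform and $2r$-wise independent. By the Carlitz--Uchiyama bound, $|\ip{X_c}{X_{c'}}|\le1/2$ for $c\ne c'$ and $D$ large (see \cite{MS} for both facts).

\begin{cor}
For $D$ large, on the family $\{AX_c:\ A\in\R,\ c\in\mathbb F_{2^k}^r\}$, every convex ridge regularizer has worst-case risk at least $c_r\sigma^2D^{1-1/r}$. A synthesis regularizer with $(D+1)^r$ atoms has worst-case risk at most $C_r\sigma^2\log D$.
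\end{cor}

\begin{proof}
For a unit vector $v$, limited independence gives $\E\ip v{X_c}^2=1/D$ and $\E\ip v{X_c}^{2r}\le(2r/D)^r$. Apply Theorem~\ref{thm:iso} with $\beta^{2r}=16D(2r/D)^r$.

For the upper bound, use the atoms $X_c/\tau$ with $\tau=C_r\sigma\sqrt{\log D}$. By symmetry, assume $A\ge0$. With probability at least $1-D^{-2}$, all $|\ip{\sigma g}{X_{c'}}|$ are at most $\tau/3$. On this event apply Lemma~\ref{lem:gap} with $x^\circ=AX_c$ and $p=\sigma g+(\tau-\ip{\sigma g}{X_c})X_c\in K_R$. The error is at most $4\tau/3$. On the complementary event take $p=\tau X_c$, which gives an error of at most $\sigma\|g\|+\tau$.
\end{proof}

\subsection{Rank-one matrices}

The nuclear norm is the synthesis norm whose atoms are the rank-one matrices of unit norm. No analysis regularizer can replace it.

\begin{cor}
Let $m\ge2$. On $m\times m$ matrices of rank at most one, every convex ridge regularizer has worst-case risk at least $c\,\sigma^2m^2/\log^2m$. A multiple of the nuclear norm has worst-case risk at most $C\sigma^2m$.
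\end{cor}

\begin{proof}
Let $X=uv^{\top}$, with $u,v$ independent and uniform on $\{\pm m^{-1/2}\}^m$. For a matrix $M$ of unit Frobenius norm, $\E\ip MX^2=m^{-2}$. By hypercontractivity \cite{OD}, the $L^q$ norm of $\ip MX$ is at most $(q-1)/m$ for $q\ge2$. Taking $q=C\log m$, we see that Theorem~\ref{thm:iso} applies with $\beta=C\log m/m$.

For the upper bound, let $R$ be $\tau=C\sigma\sqrt m$ times the nuclear norm, and let $x^\circ=Auv^{\top}$ with $A\ge0$ and $u,v$ arbitrary unit vectors. With probability at least $1-m^{-2}$, the operator norm of $\sigma g$ is at most $\tau$. On this event apply Lemma~\ref{lem:gap} with $p=\tau uv^{\top}+\sigma(\Id-uu^{\top})g(\Id-vv^{\top})$, and otherwise with $p=\tau uv^{\top}$. In both cases $R(x^\circ)=\ip p{x^\circ}$, and $\E\|\sigma g-p\|^2\le C\sigma^2m$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:upper}(b)}\label{app:analysis}

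We use a directional frame in the style of \cite{CD,GKKS}. Keep $h$, $\ell$ and $\tilde f$ from Section~\ref{sec:upper}, and put $m=\lceil1/\ell\rceil$ and $N=\sigma^{-\eta/3}$. A quantity is \emph{negligible} if it is $O(\sigma^k)$ for every $k$.

\emph{The filters.} Let $\chi_j$, $1\le j\le m$, be rescaled smooth bumps supported in $|t-j/m|<1/m$, with $\sum_j\chi_j^2=1$ on $\T$. Let $M$ be smooth, even and supported in $1/2<|t|<2$, with $\sum_{\lambda\in\{1,2,4,\dots\}}M(k/\lambda)^2=1$ for $|k|\ge1$. For integers $0\le a<4\lambda$ and $b$, define
\[
\phi_{\lambda jab}(t_1,t_2)=\chi_j(t_1)\sum_kM(k/\lambda)\frac{\sqrt{m|k|}}{4\lambda}e^{2\pi ik(t_2-l(t_1))},\qquad l(t)=\frac{a+b(mt-j)}{4\lambda}.
\]
Apply the discrete Parseval identity in $a$, and then the Parseval identity in $b$ on an interval of length $4\lambda/(m|k|)\ge2/m$. This shows that these functions, together with the trigonometric basis in $t_1$ alone, form a Parseval frame of $L^2(\T^2)$.

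Keep the elements with $\lambda\le2n$ and $|b|\le n^3$, and the trigonometric functions of degree at most $n$. Let $W_0$ be the corresponding analysis operator on $H_n$. For a unit vector of $H_n$, the coefficients with $\lambda>2n$ vanish, and those with $|b|>n^3$ are $O(\sigma^{-C}(n/|b|)^k)$ for every $k$, by integration by parts. Hence $\frac12\Id\preceq W_0^*W_0\preceq\Id$.

\emph{Sparsity.} Obtain $f^\circ$ from $\tilde f$ by multiplying its $k$th Fourier coefficient in $t_2$ by $\Phi(kh)$, where $\Phi$ is a smooth even cutoff equal to $1$ on $[-1,1]$. Then $\|f-f^\circ\|^2\le Ch$. The derivatives of $f^\circ$ of order $k$ have norm $O(h^{-k})$, so $x^\circ=P_nf^\circ$ differs negligibly from $f^\circ$.

By \eqref{eq:smooth}, all but $O(mN)$ trigonometric coefficients of $f^\circ$ are negligible. The remaining coefficients vanish unless $\lambda\le C/h$. In that range, each is a difference, over the two edges, of integrals
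\[
\int\chi_j(t)K_\lambda(\tilde\gamma(t)-l(t))\,dt,\qquad K_\lambda(u)=\sum_k\Phi(kh)M(k/\lambda)\frac{\sqrt{m|k|}}{8\pi ik\lambda}e^{2\pi iku}.
\]
Since $\alpha\le2$, estimate \eqref{eq:smooth} shows that the derivatives of order at least two of $\lambda(\tilde\gamma-l)$, in the variable $mt$, are bounded. There are two cases.
\begin{itemize}
\item If $|b-4\lambda\tilde\gamma'(j/m)/m|>N$, the integral is negligible by nonstationary phase, applied to each frequency $k$.
\item Otherwise $\tilde\gamma-l$ varies by $O(N/\lambda)$ on the support of $\chi_j$. The kernel $K_\lambda$ decays rapidly at scale $1/\lambda$, so the integral is negligible for all but $O(N)$ values of $a$.
\end{itemize}
There are only $\sigma^{-C}$ coefficients in total. Thus $W_0x^\circ$ has negligible $\ell^1$ norm outside an index set $I$ with $|I|\le CmN^2\log(1/\sigma)$.

\emph{The certificate.} Let $W=\tau W_0$ with $\tau=C\sigma\sqrt{\log(1/\sigma)}$, and let $\xi=sg$. The vector $u=W_0(W_0^*W_0)^{-1}\xi$ satisfies $W_0^*u=\xi$, and its entries are Gaussian with variance at most $2\sigma^2$. So $\|u\|_\infty\le\tau$ with probability at least $1-\sigma^{100}$, simultaneously for all grid translates of $\xi$.

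Replace the entries of $u$ in $I$ by those of $\tau\operatorname{sign}(W_0x^\circ)$, and apply $W_0^*$. The result is a vector $p\in K_R$ such that $\|p-\xi\|^2\le4\tau^2|I|\le Ch\sigma^{-\eta}$ and $R(x^\circ)-\ip p{x^\circ}$ is negligible. We conclude as in the proof of part (a), both for $R$ and for $\overline R$. \qed

\section{On the hypotheses of Theorem~\ref{thm:lower}}\label{app:var}

\paragraph{The noise levels.}
The proof uses the levels $s=\sigma$ and $s=0$ in \eqref{eq:risk}. We do not claim the theorem for a single noise level. For $R=R^{\rm a}_W$, the level $0$ can be replaced by $\sigma/2$. Let $\hat f=\hat x(P_nf+\sigma g/2)$ and $x_0=\hat x(\sigma g)$. Since $\sigma g-x_0\in K_R$,
\[
R(\hat f)\le\ip{P_nf-\hat f}{\hat f}+\frac\sigma2\ip g{\hat f}\le\ip{P_nf-\hat f}{\hat f}+\frac12R(\hat f)+\frac12\ip{x_0}{\hat f}.
\]
So $\E R(\hat f)\le Ch$, which replaces \eqref{eq:Psix}. The rest of the proof is unchanged, with the bounds on $\|\hat f-f\|$ and $\|\hat f\|$ used in mean square.

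\paragraph{Grouped filters.}
The theorem also holds for every translation-invariant seminorm $R$ such that $R\le\Psi\le CR$ for some $\Psi=R^{\rm a}_W$. This includes isotropic total variation and all sums of Euclidean norms of filter responses, because the Euclidean norm is proportional to an average of moduli of linear forms. Indeed, $\sigma g-\hat x(\sigma g)\in K_R\subset K_\Psi$. Hence \eqref{eq:diff} holds with $|\delta_k|\le1$, and \eqref{eq:conj} is trivial since $\psi_k^*$ vanishes on $[-1,1]$. In \eqref{eq:Psix} we use $\Psi(S\hat f)\le CR(\hat f)$.

\paragraph{Translation invariance.}
Since the resolution is unrestricted, this hypothesis cannot be dropped: unused high frequencies can store synthesis coefficients. Let $B$ be the dictionary of Section~\ref{sec:upper}. Take $n'$ so large that the orthogonal complement of $H_n$ in $H_{n'}$ has dimension at least the number of atoms, and pad $B$ with zero columns. Write $x=(x_0,x_1)\in H_{n'}$ in orthonormal coordinates, with $x_0\in H_n$ expanded in $(\phi_i)$. Consider the analysis regularizers
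\[
R_k(x)=k\|x_1\|_1+\|x_0-kBx_1\|_1.
\]
Then $R_k(x)\ge R^{\rm s}_B(x_0)$, with equality when $kx_1$ is an optimal coefficient vector for $x_0$. The minimizer in \eqref{eq:var} satisfies $k\|x_1\|_1\le\|y\|^2/2$. Comparing objective values and using strong convexity, we see that it converges to $(\hat x_B(y_0),0)$ as $k\to\infty$, where $\hat x_B$ is the synthesis estimator. All these maps are nonexpansive and vanish at $0$, so the worst-case risks converge too.

\end{document}
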